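# How long does a self-cleaned calibration set last?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without labels, an online anomaly detector can refresh its calibration set with the observations that it has not flagged. Krönert, Célisse and Hattab observed that this inflates the false discovery rate (FDR) of their sliding Benjamini–Hochberg (BH) detector. This paper determines how long such a detector remains usable. For all parameter values, the number of unflagged observations up to time $T$ is almost surely equivalent to $c\log T$, where $c$ is a ratio of two Stirling numbers. For a large calibration set of size $n$ and a small anomaly proportion $\pi$, the collapse is abrupt. The false alarm probability passes from 0 to 1 at time $(n/\lambda)\log\frac1{\pi+1/n}+O(n)$, with $\lambda$ explicit. For rare and separated anomalies, the false discovery proportion is computed through a renewal equation. If BH is run at level $\alpha$ and each alarm is reviewed with probability $\rho$, the long-run FDR tends to $\min(1,\alpha/\rho)$.

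## 1. Introduction

### 1.1 Context

The detector of Krönert, Célisse and Hattab [8] ranks each new score against $n$ calibration scores, then applies BH [4] to the $m$ latest empirical $p$-values. Its guarantees require calibration scores drawn from the reference distribution. In its label-free version, called "Sliding Calibration set" in [8], the calibration set holds the $n$ latest observations that the detector itself declared normal. Such a set is called *self-cleaned* below.

Section 6 of [8] reports the effect of this substitution on series of length $10^4$. For targets $0.1$ and $0.2$, the FDR is $0.100$ and $0.210$ when true labels select the calibration set. It is $0.335$ and $0.833$ with self-cleaning. The authors identify the cause: every false alarm removes a large normal score, which lowers later $p$-values.

These figures might be read as a bias that a smaller level or a larger calibration set would correct. The question asked here is how the error evolves with time, and how much supervision is needed to stop it.

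### 1.2 Related works

FDR control with a clean calibration set is established in [3, 9]. Bashari, Sesia and Romano [2] treat a fixed contaminated set. They point out that trimming its largest scores is anticonservative, and they annotate those scores instead. Balachandran [1] models a self-updating memory bank as an urn with a given admission kernel, and obtains a threshold governed by a reproduction number. There the damage comes from wrongly admitted points. Here it comes from wrongly omitted ones.

The closest work is the recent preprint [11], on a detector whose alarm boundary is an order statistic of its own retained non-alerts. Only an excerpt of it was available to the author. No priority is therefore claimed for the qualitative fact that such a rule degenerates, or for statements about a constant rank. The main results below concern the BH threshold, whose rank responds to recent $p$-values. This second feedback changes the order of magnitude of the lifetime.

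Selection by rank among all previously selected items is the hiring problem, studied by Krieger, Pollak and Samuel-Cahn [7] and by Janson [5]. Section 3 borrows Janson's exponential representation. In his setting nothing is forgotten, and the increments of the threshold are independent. With a sliding window, they turn out to be driven by Warrington's juggling chain [10].

The contributions are the following.

- An exact almost sure law is obtained for the collapse of the BH detector, for all $n$, $m$ and $\alpha$ (Theorem 1).
- The loss of FDR control is described by a renewal equation (Theorem 2), and the collapse is located up to $O(n)$ steps (Theorem 3). Without anomalies, it occurs after order $n\log n$ steps, against order $n^2$ for a Bonferroni threshold.
- The critical proportion of alarms that must be reviewed is shown to equal the BH level (Theorem 4).

### 1.3 Description of the paper

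Section 2 defines the detector. Section 3 treats fixed parameters and infinite time. Section 4 studies the lifetime for large calibration sets, and Section 5 the effect of reviewing alarms. Proofs are gathered in Appendix A.

## 2. Online detection with a self-cleaned calibration set

### 2.1 Statistical framework

The mixture model of [8] is used, with each observation identified with its atypicity score. The pairs $(A_t,X_t)_{t\in\mathbb Z}$ are iid, and $A_t$ is Bernoulli with parameter $\pi\in[0,1)$. The score $X_t$ has continuous distribution function $F_0$ if $A_t=0$ (normal) and $F_1$ if $A_t=1$ (anomaly). Put
$$F=(1-\pi)F_0+\pi F_1,\qquad U_t=1-F_0(X_t).$$
Thus $U_t$ is the true $p$-value. Anomalies are called *separated* if $U_t=0$ almost surely when $A_t=1$.

The false discovery proportion $FDP_1^T$ is the fraction of normal observations among those flagged in $[1,T]$, with $0/0=0$. Its expectation is $FDR_1^T$.

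### 2.2 Description of the detector

Fix integers $n,m\ge1$, a level $\alpha\in(0,1)$ and a review probability $\rho\in[0,1]$. Here $\alpha$ is the level passed to BH, written $\alpha'$ in [8]. The review indicators $(B_t)_{t\in\mathbb Z}$ are iid Bernoulli$(\rho)$ and independent of the data.

**Definition 1 (Self-cleaned detector).** Let $W_t$ be the set of the $n$ latest *admitted* times before $t$. Define
$$\hat p_t=\frac1n\#\{v\in W_t:X_v\ge X_t\},\qquad \varepsilon_t=\frac{\alpha R_t}{m},$$
$$R_t=\max\Big\{r\in\{1,\dots,m\}:\ 1+\#\{t-m<u<t:\hat p_u\le \alpha r/m\}\ge r\Big\}.$$

- A time $t\ge1$ is *flagged* if $\hat p_t\le\varepsilon_t$.
- A time $t\ge1$ is admitted if it is not flagged, or if $B_t=1$ and $A_t=0$.
- A time $t\le0$ is admitted if $A_t=0$.

The flagging rule says exactly that BH, applied to $\hat p_{t-m+1},\dots,\hat p_t$, rejects its last entry. The last item gives the detector a correct initial calibration set. The case $\rho=0$ is the label-free detector of [8].

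Put $k_t=\lfloor n\varepsilon_t\rfloor+1$, so that $1\le k_t\le K:=\lfloor\alpha n\rfloor+1\le n$. Time $t$ is flagged when $X_t$ exceeds the $k_t$-th largest calibration score. Given the past, a normal observation is therefore flagged with probability
$$\theta_t=k_t\text{-th smallest of }(U_v)_{v\in W_t}.$$

For the sizes $n=\nu m/\alpha-1$, $\nu\in\mathbb N$, recommended in [8], the conformal $p$-values $(1+n\hat p_t)/(n+1)$ give the same decisions. The results below then apply to them too.

## 3. Collapse with fixed parameters

Throughout this section $\rho=0$.

### 3.1 A constant rank and the juggling chain

Let $\mathrm{St}(a,b)$ be the number of partitions of an $a$-set into $b$ blocks, that is, a Stirling number of the second kind. For $1\le k\le n$, put
$$c_{n,k}=\frac{\mathrm{St}(n+1,\,n+1-k)}{\mathrm{St}(n,\,n+1-k)}.$$
In particular $c_{n,1}=n(n+1)/2$ and $c_{n,n}=1$.

The *juggling chain* moves on the $k$-subsets of $\{1,\dots,n\}$. At each step every element decreases by one. An element that reaches 0 is *thrown* to a uniformly chosen site among the $n+1-k$ free ones. By [10, Theorem 5], the long-run fraction of time spent in state $Z$ is
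$$\frac1{\mathrm{St}(n+1,n+1-k)}\prod_{i\in Z}\big(1+\#\{i<i'\le n:i'\notin Z\}\big).\tag{1}$$

On the scale $Y=-\log F(X)$, the scores admitted under a constant rank obey the following recursion.

**Lemma 1.** *Let $(E_j)_{j\ge1}$ be iid $\mathrm{Exp}(1)$. Given real numbers $Y_{1-n},\dots,Y_0$, define*
$$L_j=k\text{-th smallest of }Y_{j-n},\dots,Y_{j-1},\qquad Y_j=L_j+E_j.$$

1. *Suppose the initial values are iid $\mathrm{Exp}(1)$, independent of $(E_j)$. Then the sets $Z_j=\{1\le i\le n:Y_{j-n-1+i}\le L_j\}$ form the juggling chain. The sequence $(L_j)$ moves only at throws, by iid exponential increments of rate $n+1-k$.*
2. *For any initial values, $Y_j/j\to1/c_{n,k}$ almost surely.*

The proof is in Appendix A.1. The lemma gives the lifetime under a constant threshold, which serves as a benchmark.

**Proposition 1.** *Let $\pi=0$, and replace $\varepsilon_t$ by a constant such that $k_t=k$. If $n\to\infty$ and $k=o(n)$, then for every $x>0$,*
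$$\theta_{\lceil xn^2/(2k)\rceil}\to\frac{x}{1+x}\quad\text{in probability.}$$

The proof is in Appendix A.2. When $n=\nu m/\alpha-1$, the Bonferroni threshold $\alpha/m$ has $k=\nu$. Its false alarm probability reaches $1/2$ after about $n^2/(2\nu)$ steps.

### 3.2 The BH threshold

**Theorem 1 (Exact law of the collapse).** *Let $\rho=0$, and let $N_T$ be the number of unflagged times in $[1,T]$. For all $n,m,\alpha,\pi,F_0,F_1$, almost surely*
$$\frac{N_T}{\log T}\to c_{n,K}\qquad\text{and}\qquad FDP_1^T\to1-\pi.$$
*If BH is replaced by any thresholds $\varepsilon_t\in[0,1)$ determined by the past, the limit points of $N_T/\log T$ lie in $[1,n(n+1)/2]$, and again $FDP_1^T\to1-\pi$.*

The proof is in Appendix A.3. No choice of parameters avoids the collapse, and neither does a change of testing rule. In particular, the control observed in [8] for LORD [6] with self-cleaned empirical $p$-values cannot persist indefinitely.

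## 4. Lifetime of the BH detector

From now on $n\to\infty$, with $\alpha$ and $\rho$ fixed and $m=\mu n+O(1)$ for some $\mu\in(0,1)$. The design of [8] corresponds to $\mu=\alpha/\nu$. The quantities $\pi,F_0,F_1$ may depend on $n$. Two regimes are considered.

- **(I)** $n\pi$ is bounded, and $F_1$ is arbitrary. This includes $\pi=0$.
- **(II)** $\pi\to0$, $n\pi\to\infty$, and anomalies are separated.

In regime (II), every anomaly is flagged and none ever enters the calibration set.

### 4.1 Motivating computation

Put $\beta=\alpha/(1-\alpha)$. For a function $b$ on $\mathbb R$, define
$$D(s)=(1-\rho)\int_{s-1}^sb,\qquad \bar D(s)=\frac1\mu\int_{s-\mu}^sD,\qquad \Gamma b=D+\beta\bar D.\tag{2}$$

The following heuristic explains this operator and is not used in the proofs. Suppose $\theta_{sn}\approx b(s)$ is small and increasing. The calibration set then lacks about $nD(s)$ of its largest normal scores, so a true $p$-value $x\ge b(s)$ is reported as $x-D(s)$. The BH threshold solves $\varepsilon=\alpha(\pi+\varepsilon+\bar D)$, and $b=D+\varepsilon$. Hence $b=\beta\pi+\Gamma b$.

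This is a renewal equation. Let $\xi=V+\mu\chi V'$, where $V,V'$ are uniform on $[0,1]$, $\chi$ is Bernoulli$(\alpha)$, and the three are independent. Then
$$\Gamma b(s)=a\,\mathbb E\,b(s-\xi),\qquad a=\frac{1-\rho}{1-\alpha}.$$
The number $a$ can be read as the mean number of further false alarms caused by one false alarm. With iid copies $\xi_j$ of $\xi$, put
$$\phi(s)=\beta\sum_{j\ge0}a^j\,\mathbb P(\xi_1+\dots+\xi_j<s),\qquad\bar\phi(S)=\frac1S\int_0^S\phi.$$
For $s>0$ the $j$-th probability is at most $s^j/j!$, so the series converges. The function $\phi$ is nondecreasing, vanishes on $(-\infty,0]$, and satisfies $\phi=\beta+\Gamma\phi$ on $(0,\infty)$. Moreover
$$\phi(\infty)=\frac{\alpha}{\rho-\alpha}\ \text{ if }\rho>\alpha,\qquad\phi(\infty)=\infty\ \text{ if }\rho\le\alpha.\tag{3}$$

### 4.2 FDP over a finite horizon

**Theorem 2 (FDP curve).** *In regime (II), for every $\rho\in[0,1]$ and $S>0$, in probability*
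$$\max_{1\le t\le Sn}\Big|\frac{\theta_t}\pi-\phi(t/n)\Big|\to0\qquad\text{and}\qquad FDP_1^{\lfloor Sn\rfloor}\to\frac{\bar\phi(S)}{1+\bar\phi(S)}.$$

The proof is in Appendix A.5. The limit starts from $\alpha$ at $S=0^+$ and does not involve $\pi$. For $\rho=1$ it stays equal to $\alpha$. This case is the oracle detector "Sliding Calibration set-$\star$" of [8], with overlapping calibration sets. For $\rho=0$ the limit increases to 1, so enlarging $n$ and $m$ only rescales the time axis.

### 4.3 Time of the collapse

Let $\rho=0$, and let $\lambda>0$ be the unique solution of $\mathbb Ee^{-\lambda\xi}=1-\alpha$, that is,
$$\frac{1-e^{-\lambda}}{\lambda}\Big(1-\alpha+\alpha\,\frac{1-e^{-\mu\lambda}}{\mu\lambda}\Big)=1-\alpha.$$
One has $\lambda\sim2\alpha$ as $\alpha\to0$. Define
$$t^*=\frac n\lambda\log\frac1{\pi+1/n}.$$

**Theorem 3 (Cutoff).** *Let $\rho=0$, in regime (I) or (II). For every $\delta>0$ there is $C<\infty$ such that, for all large $n$, with probability at least $1-\delta$,*
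$$\theta_t\le\delta\ \text{ for all }1\le t\le t^*-Cn,\qquad\theta_t\ge1-\delta\ \text{ for all }t\ge t^*+Cn.$$

The proof is in Appendix A.6. Since $t^*/n\to\infty$, the transition occupies a vanishing fraction of the lifetime. In regime (I) it occurs at $\lambda^{-1}n\log n+O(n)$, whatever the distribution of the anomalies.

Proposition 1 shows what BH is responsible for. With a constant threshold, the false alarm probability initially grows linearly. BH treats the extra small $p$-values as discoveries and raises its threshold, which makes the growth exponential.

For example, $\alpha=0.1$, $m=100$, $n=999$ and $\pi=0.01$ give $\lambda\approx0.21$ and $t^*\approx2\times10^4$, whereas $n^2/2\approx5\times10^5$. The $O(n)$ term makes this only an order of magnitude, but it is comparable to the horizon of the experiments in [8].

## 5. Restoring FDR control by reviewing alarms

Theorem 2 covers a fixed number of window lengths. In the next result, time goes to infinity first.

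**Theorem 4 (Long-run FDR).** *In regime (II), for every $\rho\in[0,1]$, there are deterministic numbers $\zeta_n\to0$ such that almost surely*
$$\limsup_{T\to\infty}\Big|FDP_1^T-\min\Big(1,\frac\alpha\rho\Big)\Big|\le\zeta_n,$$
*with the convention $\alpha/0=\infty$. The same bound holds for $FDR_1^T$.*

The proof is in Appendix A.7. Reviewing a proportion $\rho\le\alpha$ of the alarms leaves the limiting FDR at 1. Conversely, any fixed $\rho>0$ achieves a target $q\in(0,1)$ if BH is run at level $\rho q$, and no larger level does so. Only flagged observations need to be examined.

## 6. Conclusion

The FDR inflation reported in [8] is the early stage of a complete collapse. Three time scales have been identified.

- After a few multiples of $n$ steps, FDR control is lost along an explicit curve.
- At time $t^*+O(n)$, the detector switches from flagging almost nothing to flagging almost everything.
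- In the long run, only about $c_{n,K}\log T$ observations escape an alarm.

Random review at rate $\rho$, with the BH level multiplied by $\rho$, restores the long-run FDR.

All results assume iid data. Theorems 2 and 4 also assume separated anomalies, so they do not measure the power lost by lowering the level. No new simulations are reported.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $f=n+1-k$. The first part adapts the argument of [5, Lemma 3.3]. We show by induction that, given $(Z_i,L_i)_{i\le j}$, the $n-k$ window values at positions outside $Z_j$ exceed $L_j$ by iid $\mathrm{Exp}(1)$ amounts. For $j=1$ this is the lack of memory property.

Together with $Y_j$, there are $f$ values with iid $\mathrm{Exp}(1)$ excesses over $L_j$. Two cases arise when the oldest value leaves the window.

- If $1\notin Z_j$, one of these $f$ values is dropped. Then $L_{j+1}=L_j$ and $Z_{j+1}=Z_j-1$.
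- If $1\in Z_j$, only $k-1$ values not exceeding $L_j$ remain, so $L_{j+1}$ is the minimum of the $f$ others. Its position is uniform among the free sites, and its excess is an independent $\mathrm{Exp}(f)$ variable. Independently of both, the remaining $f-1$ values exceed it by iid $\mathrm{Exp}(1)$ amounts.

This completes the induction and proves part 1.

If $1\in Z$, site 1 contributes the factor $f$ to the product in (1). The other factors form the product attached to a $(k-1)$-subset of $n-1$ sites, and these products sum to $\mathrm{St}(n,f)$. Throws therefore have long-run frequency $f\,\mathrm{St}(n,f)/\mathrm{St}(n+1,f)=f/c_{n,k}$. Each adds $1/f$ on average, so $L_j/j\to1/c_{n,k}$ almost surely. The same holds for $Y_j/j$, since $E_j/j\to0$.

Order statistics are 1-Lipschitz for the supremum norm. Two solutions driven by the same $(E_j)$ thus stay at bounded distance, which gives part 2 for all initial values. ∎

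### A.2 Proof of Proposition 1

The following representation holds for $\rho=0$ and any ranks $k_t\in\{1,\dots,n\}$ determined by the past. Let $t_0=0$, let $t_1<t_2<\dots$ be the positive admitted times, and put $\Delta_j=t_j-t_{j-1}$. Set $Y_j=-\log F(X_{t_j})$ for $j\ge1$. Let $Y_{1-n},\dots,Y_0$ be the corresponding values in $W_1$, which are finite because $F\ge(1-\pi)F_0$.

The variable $-\log F(X_t)$ is $\mathrm{Exp}(1)$ and independent of the past. It is admitted when it exceeds the $k_t$-th smallest value in the window. Hence every $t_j$ is finite, and by lack of memory
$$Y_j=L_j+E_j,\qquad L_j=k_{t_j}\text{-th smallest of }Y_{j-n},\dots,Y_{j-1},\tag{4}$$
where the $E_j$ are iid $\mathrm{Exp}(1)$ and independent of the initial window.

Under the assumptions of the proposition, part 1 of Lemma 1 applies. Let $h_q$ be the site reached by the $q$-th throw, and $Q_j$ the number of throws in the first $j$ steps. The sum of the elements of $Z_j$ lies in $[0,kn]$. It loses $k$ at each step and gains $h_q$ at each throw, so
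$$h_1+\dots+h_{Q_j}=kj+O(kn).$$
Each $h_q$ is at most $n$ and has conditional mean $n/2+O(k)$. For fixed $C$, Doob's inequality gives
$$\max_{q\le Cn}|h_1+\dots+h_q-qn/2|=O_{\mathbb P}(n^{3/2}+kn)=o_{\mathbb P}(n^2).$$
With $N=n^2/(2k)$, it follows that $Q_{\lceil yN\rceil}/n\to y$ in probability. Since $L_1\to0$ in probability and $f\sim n$, we get $L_{\lceil yN\rceil}\to y$ in probability. Monotonicity makes this locally uniform in $y$.

Given $(Y_j)$, the $\Delta_j$ are independent geometric variables with means $e^{L_j}$. Chebyshev's inequality yields $t_{\lceil yN\rceil}/N\to e^y-1$ in probability. Finally, $\theta_t=1-e^{-L_j}$ for $t_{j-1}<t\le t_j$, and this is nondecreasing in $t$. Taking $y$ on either side of $\log(1+x)$ concludes. ∎

### A.3 Proof of Theorem 1

Consider first general thresholds. By (4) and induction, $Y_j$ lies between the solutions with constant ranks $1$ and $n$ that have the same initial values and the same $(E_j)$. By Lemma 1, the limit points of $Y_j/j$ lie in $[1/c_{n,1},1]$.

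Let $\underline Y_j$ and $\overline Y_j$ be the minimum and maximum of $Y_{j-n},\dots,Y_{j-1}$. At each time in $(t_{j-1},t_j]$, the conditional probability of admission lies in $[e^{-\overline Y_j},e^{-\underline Y_j}]$. Given the past at $t_{j-1}$, the event $\{\Delta_j\le x\}$ thus has probability at most $xe^{-\underline Y_j}$, and $\Delta_j$ has mean at most $e^{\overline Y_j}$. By Markov's inequality and Borel–Cantelli, almost surely for large $j$,
$$j^{-2}e^{\underline Y_j}\le\Delta_j\le j^2e^{\overline Y_j}.\tag{5}$$
So the limit points of $(\log t_j)/j$ also lie in $[1/c_{n,1},1]$. Since $t_{N_T}\le T<t_{N_T+1}$, the bounds on $N_T/\log T$ follow. All but $o(T)$ observations are flagged, so $FDP_1^T\to1-\pi$.

Now take the BH threshold. By (5), $\Delta_j\ge m$ for all large $j$. The $m-1$ times preceding $t_j$ are then flagged, so their $p$-values are at most $\alpha$. This forces $R_{t_j}=m$ and $k_{t_j}=K$.

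From a random index on, $(Y_j)$ therefore obeys the recursion with constant rank $K$. It stays at bounded distance from the solution that uses rank $K$ from the start with the same $(E_j)$. Hence $Y_j/j\to1/c_{n,K}$, and (5) gives $(\log t_j)/j\to1/c_{n,K}$. ∎

### A.4 Two lemmas

The remaining proofs trap $\theta_t$ between deterministic sub- and supersolutions of $b=\beta\pi+\Gamma b$.

**Lemma 2 (Uniform counts).** *Let $J$ be an interval of at most $4n$ integers, $z\in[1/n,1]$ and $\gamma=(nz)^{-1/3}$. Let $(V_u)_{u\in J}$ be independent with values in $[0,\infty]$. Suppose each $G_u(x)=\mathbb P(V_u\le x)$ is 1-Lipschitz on $[0,\infty)$, with $G_u(0)\le z$. Then, with probability at least $1-Ce^{-c/\gamma}$, for all intervals $I\subset J$ and all $x\ge0$,*
$$\Big|\sum_{u\in I}\big(\mathbb 1[V_u\le x]-G_u(x)\big)\Big|\le C\gamma n(x+z).$$
*The constants $c,C>0$ are absolute.*

*Proof.* Note that $\gamma\le1\le\gamma n$. Cut $J$ into $O(1/\gamma)$ pieces of length at most $2\gamma n$, and put $x_l=l\gamma z$ for integers $l\ge0$.

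If $I$ is a union of consecutive pieces and $x=x_l$, the variance of the sum is at most $4n(x_l+z)$. By Bernstein's inequality, a deviation above $\gamma n(x_l+z)$ has probability at most
$$2\exp\big(-\gamma^2n(x_l+z)/9\big)=2\exp\big(-(l+1/\gamma)/9\big).$$
Summing over $l$ and over the $O(\gamma^{-2})$ choices of $I$ gives at most $Ce^{-c/\gamma}$.

The count is monotone in $I$ and in $x$. Any pair $(I,x)$ lies between two grid pairs whose expected counts differ by $O(\gamma n(x+z))$. ∎

Below, constants may depend on $\alpha$, $\mu$, $\rho$ and $\sup_n|m-\mu n|$, and $n$ is large enough that $m\le n$. *Block $i$* is the set of times in $(in,(i+1)n]$. Write $\mathrm{Span}(i,\sigma)$ for the property
$$W_u\subset[u-(1+\sigma)n,\,u)\quad\text{for all }(i-1)n<u\le(i+1)n.$$

**Lemma 3 (Barriers).** *There are constants $C_0\ge1$ and $\kappa_0\in(0,1/C_0]$ with the following property. Let $b$ be nondecreasing and zero on $(-\infty,0]$, and let $i\ge0$ be an integer. Let $z\ge\max(\pi+b(i+1),1/n)$ and $\sigma\ge0$, and suppose that*
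$$\kappa:=\gamma+z+\sigma\le\kappa_0,\qquad\text{where }\gamma=(nz)^{-1/3}.$$
*There is an event of probability at least $1-Ce^{-c/\gamma}$, depending only on $(A_u,U_u,B_u)$ for $u\in J=((i-3)n,(i+1)n]$, on which both statements below hold.*

*(a) Suppose $b\ge\beta\pi+\Gamma b+C_0\kappa z$ on $(i,i+1]$. If $\theta_t\le b(t/n)$ for $1\le t\le in$, the same holds in block $i$, and $\mathrm{Span}(i,C_0z)$ holds.*

*(b) Suppose $b\le(\beta\pi+\Gamma b-C_0\kappa z)_+$ on $(i-1,i+1]$. Suppose also that anomalies are separated or that $\pi\le\gamma z$. If $\mathrm{Span}(i,\sigma)$ holds and $\theta_t\ge b(t/n)$ for $1\le t\le in$, the same inequality holds in block $i$.*

*Proof.* Take $D,\bar D$ from (2) and put $\psi=\beta(\pi+\bar D)$, so that $\beta\pi+\Gamma b=D+\psi$. The functions $D$ and $\psi$ are nondecreasing, with $D\le b$ and $\psi\le\beta z$ on $(-\infty,i+1]$.

Let $C_u(x)=\#\{v\in W_u:U_v\le x\}$. Almost surely $n\hat p_u=C_u(U_u)$ for every normal $u$. Also
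$$\theta_t>x\iff C_t(x)\le n\varepsilon_t.\tag{6}$$

The event is the one on which the bound of Lemma 2 holds for these four sequences:

1. $V_u=U_u$ if $A_u=0$, and $\infty$ otherwise;
2. $V_u=0$ if $A_u=B_u=0$ and $U_u<b(u/n)$, and $\infty$ otherwise;
3. $V_u=(1-A_u)(U_u-D(u/n))_+$;
4. $V_u=0$ if $A_u=1$, and $\infty$ otherwise.

Let $t$ be in block $i$, $s=t/n$ and $t-m<u\le t$. We have $\pi\le\kappa$ and $1/n\le\gamma z$. Riemann sums of monotone functions bounded by $z$ have error $O(z/n)$. The first three sequences therefore give
$$\tfrac1n\#\{v\in[u-\ell,u):A_v=0,\ U_v\le x\}=x+O(\kappa(x+z)),\tag{7}$$
$$\tfrac1n\#\{v\in[u-n,u):A_v=B_v=0,\ U_v<b(v/n)\}=D(u/n)+O(\kappa z),\tag{8}$$
$$\tfrac1m\big(1+\#\{t-m<v<t:A_v=1\text{ or }U_v\le D(v/n)+x\}\big)=\tfrac{\psi(s)}\beta+x+O(\kappa(x+z)).\tag{9}$$
Here (7) holds for $n\le\ell\le(1+\sigma)n$ and $x\in[0,1]$. Equation (9) holds for $x\in[0,1/2]$, and as an upper bound for all $x\ge0$. The implied constants do not depend on $C_0$.

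*Part (a).* Assume inductively that $\theta_v\le b(v/n)$ for $1\le v<t$. A normal $v\in[u-n,u)$ that is not counted in (8) is then admitted, and so belongs to $W_u$. By (7) and (8),
$$C_u(x)/n\ge x-D(u/n)-O(\kappa(x+z)).$$
For $\kappa_0$ small and $x\in[0,1]$, it follows that
$$C_u(x)\le n\varepsilon_t\ \Longrightarrow\ x\le D(u/n)+\varepsilon_t+O(\kappa(\varepsilon_t+z)).\tag{10}$$
Apply (10) with $x=U_u$ to each normal $u\in(t-m,t)$ such that $\hat p_u\le\varepsilon_t$. The definition of $R_t$ and (9) give
$$\varepsilon_t/\alpha=R_t/m\le\psi(s)/\beta+\varepsilon_t+O(\kappa(\varepsilon_t+z)).$$
Since $1/\alpha-1=1/\beta$ and $\psi(s)\le\beta z$, this yields $\varepsilon_t\le\psi(s)+O(\kappa z)$. Then (6) and (10) with $u=t$ give
$$\theta_t\le D(s)+\psi(s)+O(\kappa z)\le b(s)$$
for $C_0$ large. This closes the induction.

Every non-admitted $v\in J$ is now an anomaly, or a normal time with $U_v\le z$. By sequences 1 and 4 there are $O(nz)$ such times. This gives $\mathrm{Span}(i,C_0z)$.

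*Part (b).* Assume inductively that $\theta_v\ge b(v/n)$ for $1\le v<t$. We may suppose $b(s)>0$. Put
$$y=\psi(s)-C_0\kappa z,\qquad x_u=D(u/n)+y.$$
The hypothesis gives $D(s)\le b(s)\le D(s)+y$, so $y\ge0$. As $\psi$ is nondecreasing, it also gives $b(u/n)\le x_u$ for $t-m<u\le t$. Moreover $x_u\le(1+\beta)z\le1/2$ for $\kappa_0$ small.

Separated anomalies are never admitted and have $\hat p=0$. If instead $\pi\le\gamma z$, sequence 4 shows that $J$ contains $O(\kappa nz)$ anomalies, which the error terms absorb. The next two estimates thus hold in both cases, for a constant $C_1$ independent of $C_0$.

Each $v$ counted in (8) is non-admitted and satisfies $U_v\le x_u$. By $\mathrm{Span}(i,\sigma)$, (7) and (8),
$$C_u(x_u)/n\le y':=y+C_1\kappa z.$$
So a normal $u$ with $U_u\le x_u$ has $\hat p_u\le y'$. By (9),
$$\tfrac1m\big(1+\#\{t-m<u<t:\hat p_u\le y'\}\big)\ge\frac{\psi(s)}\beta+y-C_1\kappa z=\frac y\alpha+\Big(\frac{C_0}\beta-C_1\Big)\kappa z.$$
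For $C_0$ large, the right side is at least $y'/\alpha+1/m$. Hence $r=\lceil my'/\alpha\rceil$ is feasible in the definition of $R_t$, and $\varepsilon_t\ge y'$. Thus $C_t(x_t)\le n\varepsilon_t$, and (6) gives $\theta_t>x_t\ge b(s)$. ∎

### A.5 Proof of Theorem 2

For the first claim, $S$ may be taken to be an integer. Fix $\zeta\in(0,1)$, and put
$$b^\pm=(1\pm\zeta)\pi\phi,\qquad z=\pi(1+2\phi(S)),\qquad\sigma=C_0z.$$
On $(0,\infty)$ we have $\beta\pi+\Gamma b^\pm=b^\pm\mp\zeta\beta\pi$. In regime (II), $\kappa\to0$, so $C_0\kappa z\le\zeta\beta\pi$ for large $n$.

In blocks $0,\dots,S-1$, apply Lemma 3(a) to $b^+$. This provides the span property needed to apply Lemma 3(b) to $b^-$. With probability tending to one,
$$b^-(t/n)\le\theta_t\le b^+(t/n)\qquad\text{for }1\le t\le Sn.$$
Letting $\zeta\to0$ proves the first claim.

Now let $S>0$ be real. On the same event (taken for $\lceil S\rceil$), the number of false alarms lies between the two sums $\sum_{t\le Sn}(1-A_t)\mathbb 1[U_t<b^\pm(t/n)]$. Their terms are independent, so they equal $(1\pm\zeta+o_{\mathbb P}(1))n\pi S\bar\phi(S)$. All anomalies are flagged, and they number $(1+o_{\mathbb P}(1))n\pi S$. The second claim follows. ∎

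### A.6 Proof of Theorem 3

Put $\eta=\pi+1/n$, which tends to 0. Since $\rho=0$, an admitted $t\ge1$ has $U_t\ge\theta_t$. Hence
$$\underline U_t:=\min_{v\in W_t}U_v\ \text{ is nondecreasing for }t\ge1,\qquad\theta_t\ge\underline U_t.\tag{11}$$

The operator $\Gamma$ multiplies $s\mapsto e^{ls}$ by $H(l)=\mathbb Ee^{-l\xi}/(1-\alpha)$. The function $H$ is strictly decreasing, with $H(0)=1+\beta$ and $H(\lambda)=1$. So
$$c_1=\min\{H(2\lambda/3)-1,\ 1-H(2\lambda)\}>0.$$

Three constants are chosen in turn, independently of $n$: $P$ large, then $\delta_1\le1/(2P)$ small, then $M$ large. Put $g(s)=M\eta e^{\lambda s}$. Let $i_1$ be the largest integer with $g(i_1)\le\delta_1$, and let $\tau=i_1n$. Then $i_1\to\infty$ and $\tau=t^*+O(n)$.

**Step 1: upper barrier.** Let
$$\overline b=g-\pi-Pn^{-1/3}g^{2/3}+Pg^2,\qquad b^+(s)=\mathbb 1[s>0]\,\overline b(s).$$
On $[-2,\infty)$ we have $ng\ge Me^{-2\lambda}$ and $g\ge Me^{-2\lambda}\pi$. For $M$ large, $\overline b$ is therefore positive and increasing there. Also $\overline b\le2g$ on $(-\infty,i_1]$.

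Since $0\le\xi\le2$, we have $\Gamma b^+\le\Gamma\overline b$ on $(0,\infty)$. On that interval,
$$b^+-\beta\pi-\Gamma b^+\ge c_1P\,(n^{-1/3}g^{2/3}+g^2).$$

For $0\le i<i_1$, take $z=3g(i+1)$ and $\sigma=0$. Then $\kappa\le M^{-1/3}+3\delta_1\le\kappa_0$ and $\kappa z=n^{-1/3}z^{2/3}+z^2$. Since $z\le3e^{\lambda}g$ on $(i,i+1]$, Lemma 3(a) applies for $P$ large. The total failure probability is at most
$$\sum_{i\ge0}C\exp\big(-c(Me^{\lambda i})^{1/3}\big)\le\delta/4\tag{12}$$
for $M$ large. Outside this event,
$$\theta_t\le2g(t/n)\ \text{ for }1\le t\le\tau,\qquad\mathrm{Span}(i,3C_0g(i+1))\ \text{ for }0\le i<i_1.\tag{13}$$
In particular $W_t\subset[t-2n,t)$ for $1\le t\le\tau$.

For $t\le t^*-Cn$ we have $g(t/n)\le Me^{-\lambda C}$. So (13) gives the first half of the theorem for $C$ large.

**Step 2: starting the lower barrier.** We claim that there is an integer $s_0\ge4$, independent of $n$, such that outside a further event of probability at most $\delta/4$,
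$$\theta_t\ge2M\eta\qquad\text{for }(s_0-3)n<t\le s_0n.\tag{14}$$
In regime (II), this follows from Theorem 2, because $\eta\sim\pi$ and $\phi(\infty)=\infty$.

In regime (I), $n\eta$ is bounded. An interval of $2n$ times contains no anomaly and no value $U_v<2M\eta$ with probability at least $(1-\pi-2M\eta)^{2n}$, which is bounded away from zero. For $s_0$ large, with probability at least $1-\delta/4$, one of the disjoint intervals $(2jn,2(j+1)n]\subset(0,(s_0-3)n]$ has this property. By (13), the calibration set just after that interval is contained in it. Then (11) gives (14).

**Step 3: lower barrier.** Put $Q=e^{\lambda s_0}$ and $g_0=g/Q$, so that $g_0(s_0)=M\eta$. Let
$$\underline b=g_0+Pn^{-1/3}g_0^{2/3}-PQg_0^2,\qquad b^-(s)=\mathbb 1[s>s_0-3]\,\underline b(\min(s,i_1)).$$
On $[s_0-3,i_1]$ we have $PQg_0\le1/2$ and $ng_0\ge Me^{-3\lambda}$. So $\underline b$ is increasing there, with $g_0/2\le\underline b\le2g_0$. By (14), $\theta_t\ge b^-(t/n)$ for $1\le t\le s_0n$. On $(s_0-1,i_1]$,
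$$\Gamma b^--b^-\ge c_1P\,(n^{-1/3}g_0^{2/3}+Qg_0^2).$$

For $s_0\le i<i_1$, take $z=3g_0(i+1)$ and $\sigma=C_0Qz$. This is the span provided by (13). Then
$$\kappa\le M^{-1/3}+3(1+C_0)\delta_1\le\kappa_0,\qquad\kappa z\le n^{-1/3}z^{2/3}+(1+C_0)Qz^2.$$
Also $z\le3e^{2\lambda}g_0$ on $(i-1,i+1]$. In regime (I), $\gamma z\ge M^{2/3}/n\ge\pi$ for $M$ large. Thus Lemma 3(b) applies, under conditions on $P,\delta_1,M$ that do not involve $s_0$. The failure probability is again bounded by (12).

Hence $\theta_t\ge g_0(t/n)/2$ for $s_0n<t\le\tau$. Since $W_\tau\subset[\tau-2n,\tau)$, with probability at least $1-3\delta/4$ overall,
$$\underline U_\tau\ge g_0(i_1-2)/2\ge\frac{\delta_1e^{-3\lambda}}{2Q}=:2\delta_2.$$

**Step 4: from $\delta_2$ to $1-\delta$.** Work on this event. The variables $U'_t=1-F(X_t)$ are iid uniform, and $|U'_t-U_t|\le\pi\to0$. Each counting statement below fails with probability $o(1)$, by Hoeffding's inequality and a union bound.

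Put $\delta_3=\alpha\delta_2/2$, and fix an integer $l$ with $e^{-l\delta_3/2}\le\delta/2$. We first find a constant $S$ such that at least $(l+1)n$ admissions occur in $[\tau+n,\tau+Sn]$.

For a fixed integer $q\ge2$, let $T_q=\tau+(2^q-2)n$ and $x_q=(1-\alpha)2^{-q-2}$. If $t\in[T_q,T_{q+1})$, then $W_t\subset[\tau-2n,T_{q+1})$, an interval of length $2^{q+1}n$. Fewer than $(1-\alpha)n\le n-K+1$ times in that interval have $U'>1-x_q$. So the $k_t$-th smallest value of $U'$ in $W_t$ is at most $1-x_q$.

Every $t\in[T_q,T_{q+1})$ with $U'_t>1-x_q$ is therefore admitted, and there are at least $(1-\alpha)n/5$ such times. Finitely many values of $q$ supply the required admissions, which defines $S$.

By (11), $\hat p_u=0$ whenever $u\ge\tau$ and $U'_u\le\delta_2$. So $R_t\ge\delta_2m/2$ and $k_t\ge\delta_3n$ throughout $[\tau+n,\tau+Sn]$.

Now use (4), numbering the admissions from the deterministic time $\tau+n$. Any $n$ consecutive terms of $E_1,\dots,E_{(l+1)n}$ include fewer than $\delta_3n$ values below $\delta_3/2$. Starting from $L_j\ge0$, induction on $q$ gives
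$$L_j\ge q\delta_3/2\qquad\text{for }0\le q\le l\text{ and }qn<j\le(l+1)n.$$
After admission number $(l+1)n$, every calibration point has $U'=1-e^{-Y}\ge1-\delta/2$, hence $U\ge1-\delta$. By (11), $\theta_t\ge1-\delta$ for all $t>\tau+Sn$. Since $\tau=t^*+O(n)$, the proof is complete. ∎

### A.7 Proof of Theorem 4

Let $FP_T$ be the number of false alarms in $[1,T]$. True alarms have almost sure frequency $\pi$. By (3), the map $x\mapsto x/(1+x)$ sends $\phi(\infty)$ to $\min(1,\alpha/\rho)$. It thus suffices to bound the limit points of $FP_T/(\pi T)$ by deterministic quantities tending to $\phi(\infty)$. The statement for the FDR then follows from the reverse Fatou lemma.

**Lower bound.** Fix an integer $S\ge1$ and $\zeta\in(0,1/2)$. For $j\ge0$, put
$$i_j=j(S+3)+3,\qquad I_j=((i_j-3)n,(i_j+S)n],\qquad b_j(s)=(1-\zeta)\pi\phi(s-i_j).$$
Take $z=\pi(1+2\phi(S))$ and $\sigma=\sqrt\pi$, so that $\kappa\to0$. Call $I_j$ *good* if the following three properties hold:

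- the events of Lemma 3 for $b_j$ occur in blocks $i_j,\dots,i_j+S-1$;
- at least $(1-2\zeta)n\pi S\bar\phi(S)$ normal times $t\in I_j$ have $U_t<b_j(t/n)$;
- $I_j$ contains at most $2(S+3)n\pi$ anomalies.

Goodness depends only on the variables indexed by $I_j$. These events are iid in $j$, and their probability tends to one as $n\to\infty$.

Let $I_j$ be good. If $\mathrm{Span}(i,\sigma)$ holds in all $S$ blocks, Lemma 3(b) applies as in Appendix A.5. Its initial condition is automatic, because $b_j$ vanishes up to $i_j$. Then $I_j$ contains at least $(1-2\zeta)n\pi S\bar\phi(S)$ false alarms.

If the span property fails in one of the blocks, more than $\sigma n$ times in $I_j$ are non-admitted. At least $n\sqrt\pi-2(S+3)n\pi$ of them are false alarms, which exceeds the previous bound for large $n$.

By the strong law of large numbers, almost surely
$$\liminf_{T\to\infty}\frac{FP_T}{\pi T}\ge(1-o(1))(1-2\zeta)\frac{S\bar\phi(S)}{S+3},$$
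with a deterministic $o(1)$. The right side tends to $\phi(\infty)$ when $n\to\infty$, then $S\to\infty$ and $\zeta\to0$. This settles the case $\rho\le\alpha$.

**Upper bound for $\rho>\alpha$.** Normal times with $B_v=1$ are always admitted. Hence
$$\tilde C_u(x):=\#\{v\in[u-n,u):A_v=0,\ B_v=1,\ U_v\le x\}\le C_u(x).$$
Let $\tilde\varepsilon_t$ be the threshold of Definition 1 computed from the values $\tilde C_u(U_u)/n\le\hat p_u$. Put
$$\tilde\theta_t=\sup\{x\in[0,1]:\tilde C_t(x)\le n\tilde\varepsilon_t\}.$$
Then $\tilde\varepsilon_t\ge\varepsilon_t$, and $\tilde\theta_t\ge\theta_t$ by (6). The variable $\tilde\theta_t$ is a fixed function of the iid data at the $n+m$ preceding times. The ergodic theorem therefore gives $\limsup_T FP_T/T\le\mathbb E\tilde\theta_0$ almost surely.

Put $\kappa'=(n\pi)^{-1/3}+\pi\to0$, and let $z\in[\pi,1]$. Apply Lemma 2 on $[-2n,0)$ to two sequences. The first is $V_v=U_v$, for which $G_v(0)=\pi$. The second equals $U_v$ if $A_v=0$ and $B_v=1$, and $\infty$ otherwise. With probability at least $1-Ce^{-c(nz)^{1/3}}$,
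$$\tilde C_u(x)/n\ge\rho x-O(\kappa'(x+z))\qquad(-m<u\le0,\ 0\le x\le1),$$
$$\tfrac1m\big(1+\#\{-m<u<0:U_u\le x\}\big)\le\pi+x+O(\kappa'(x+z))\qquad(x\ge0).$$
As in the proof of Lemma 3(a), these imply
$$\tilde\varepsilon_0/\alpha\le\pi+\tilde\varepsilon_0/\rho+O(\kappa'(\tilde\varepsilon_0+z)),\qquad\tilde\theta_0\le\tilde\varepsilon_0/\rho+O(\kappa'(\tilde\varepsilon_0+z)).$$
Since $\rho>\alpha$, it follows that
$$\mathbb P\Big(\tilde\theta_0>\frac{\alpha\pi}{\rho-\alpha}+C\kappa'z\Big)\le Ce^{-c(nz)^{1/3}}\qquad\text{for all }z\in[\pi,1].$$
Integrating this tail bound, and using $\tilde\theta_0\le1$ and $n\pi\to\infty$,
$$\mathbb E\tilde\theta_0\le\frac{\alpha\pi}{\rho-\alpha}+C\kappa'\Big(\pi+\frac Cn\Big)+Ce^{-cn^{1/3}}=\pi\big(\phi(\infty)+o(1)\big).$$
This matches the lower bound. ∎
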